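\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\Ltwoe}{\boldsymbol{\rm L}_{2e}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\begin{frontmatter}

\title{On the phase margin for output consensus in heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Su, Su and Khong proved input-output consensus for diffusively coupled, non-identical systems whose adjacent pairs satisfy a relative output-feedback passivity inequality. We allow each such pair to exceed the passive phase range by an angle $\theta$. On every connected undirected graph with $n$ nodes, consensus in the same sense holds if $\gamma+\big(1-\tan^2\frac{\theta}{2}\cot^2\frac{\pi}{2n}\big)\lambda_2>0$, where $\gamma\le0$ is a lower bound on the gap indices and $\lambda_2$ is the weighted algebraic connectivity. No upper bound on the weights is needed, and the case $\theta=0$ contains the earlier theorem. For $\gamma<0$ and arbitrary causal subsystems, the resulting margin $\pi/n$ is optimal. If the subsystems are also solvable under proportional feedback, strong coupling tolerates $\sin\theta<\max\{n^{-2/3},\kappa^{-1/4}\}$, where $\kappa$ is the Laplacian eigenratio. The exponent $1/4$ is optimal for multivariable subsystems, whereas the conic sector criterion gives $1/2$.
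\end{abstract}

\end{frontmatter}

\section{Introduction}
Passivity reduces the consensus analysis of a nonlinear network to one condition on the subsystems and one on the graph, see, e.g., \cite{chopra2006,stan2007}. For identical, incrementally output-feedback passive subsystems, \cite{scardovi2010} bounded the disagreement of the outputs by that of the inputs, provided that the algebraic connectivity outweighs the shortage of passivity.

\cite{su2024} carried this result over to non-identical subsystems through a gap index, defined by a passivity inequality between the trajectories of two neighbours. Later work added an input-dependent shortage of passivity to this inequality and treated nonlinear couplings \citep{su2025,su2026}. In particular, \cite{su2026} obtained distributed conditions for networks with unequal input gains and disturbances on the links. When the input shortage is nonzero, those conditions bound the coupling gains from above.

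The gap inequality confines a certain angle between relative inputs and relative outputs to $[0,\pi/2]$. This requirement is fragile: an arbitrarily small multiplicative perturbation of the actuators can leave no finite gap index (Remark~\ref{rem:example}). Larger angles can be treated by conic sectors \citep{zames1966}, by the singular angle \citep{chen2021} or by scaled relative graphs \citep{chaffey2023}. For synchronisation, see the incremental small gain approach of \cite{hamadeh2010} and, for linear agents, the phase analysis of \cite{wang2022}. The conic sector argument uses only the spectrum of the Laplacian. It tolerates an excess angle of order $\kappa^{-1/2}$, where $\kappa$ is the ratio of the extreme nonzero eigenvalues. With three or more nodes, its guarantee is therefore lost when a single link is made very strong.

This paper makes three contributions. 1) The theorem of \cite{su2024} is extended, with no additional hypothesis on the subsystems, to every excess angle below $\pi/n$. The graph enters the condition only through its size $n$ and its weighted algebraic connectivity. 2) For subsystems that are solvable under proportional feedback, margins of order $\kappa^{-1/4}$ and $n^{-2/3}$ are obtained under strong coupling. 3) The angle $\pi/n$ is shown to be optimal among causal operators with a negative gap index, and the order $\kappa^{-1/4}$ is shown to be optimal among multivariable Lipschitz differential equations.

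\section{Preliminaries}
\subsection{Notation}
The space $\Ltwoe$ consists of the signals $[0,\infty)\to\mathbb{R}^m$ that are square integrable on bounded intervals. We write $\ip{x}{y}_T=\int_0^Tx^T(t)y(t)\,dt$ and $\|x\|_T^2=\ip{x}{x}_T$. An operator on $\Ltwoe$ is causal if its output on each interval $[0,T]$ depends only on its input on $[0,T]$.

Let $\xi={\rm col}(\xi_1,\dots,\xi_n)$ have entries in a real inner product space. Real matrices act on such columns in the usual way, and $\ip{\xi}{\zeta}=\sum_i\ip{\xi_i}{\zeta_i}$. We abbreviate $\xi_{ij}=\xi_i-\xi_j$ and call $\xi$ centred if $\sum_i\xi_i=0$. The symbols $\alpha_{ij},\beta_{ij},\gamma_{ij},\theta_{ij}$ denote edge parameters, not differences. The standard basis vectors are $\mathbf{e}_i$, and $\mathbf{1}$ is the vector of ones.

\subsection{Graph Theory}
Throughout, $\mathcal{G}=(\mathcal{N},\mathcal{E})$ is an undirected connected graph with $n\ge2$ nodes and weights $\alpha_{ij}=\alpha_{ji}>0$. The smallest and largest weights are $\underline\alpha$ and $\bar\alpha$, and $\mathcal{N}_i$ is the set of neighbours of node $i$. Sums over $\mathcal{E}$ count each edge once. Let $D$ be an incidence matrix and $\Psi$ the diagonal matrix of weights. The weighted Laplacian $L=D\Psi D^T$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_n$ on $\mathbf{1}^\perp$, and $\kappa=\lambda_n/\lambda_2$. We have
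\begin{align}
\sum_{\mathcal{E}}\alpha_{ij}\ip{\xi_{ij}}{\zeta_{ij}}&=\ip{L\xi}{\zeta},\label{eq:edges}\\
\sum_{i<j}\ip{\xi_{ij}}{\zeta_{ij}}&=n\ip{\xi}{\zeta}\quad\text{if $\xi$ is centred}.\label{eq:pairs}
\end{align}

We use Kirchhoff's formula for electrical currents \citep[Section II.1]{bollobas1998}. Given $\xi$ and a spanning tree $\mathcal{T}$, let $F^{\mathcal{T}}$ be the unique edge vector that vanishes outside $\mathcal{T}$ and satisfies $DF^{\mathcal{T}}=L\xi$. Then
\begin{equation}\label{eq:kirchhoff}
\Psi D^T\xi=\sum_{\mathcal{T}}p_{\mathcal{T}}F^{\mathcal{T}},
\end{equation}
where $p_{\mathcal{T}}$ is proportional to the product of the weights in $\mathcal{T}$ and $\sum_{\mathcal{T}}p_{\mathcal{T}}=1$. The formula is usually stated for one source and one sink. The general case, including vector-valued $\xi_i$, follows by linearity.

\subsection{Passivity}
\begin{defn}[\citealp{su2024}]
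Two causal operators $H_i,H_j$ on $\Ltwoe$ have gap index $\gamma_{ij}\in\mathbb{R}$ if there is $\beta_{ij}\in\mathbb{R}$ such that
\begin{equation}\label{eq:old}
\ip{H_iu-H_jv}{u-v}_T\ge\gamma_{ij}\|H_iu-H_jv\|_T^2+\beta_{ij}
\end{equation}
for all $u,v\in\Ltwoe$ and $T\ge0$.
\end{defn}
For $H_i=H_j$ this is incremental output-feedback passivity.

\subsection*{Problem Formulation}
The network consists of causal operators $H_i:\Ltwoe\to\Ltwoe$ interconnected by
\begin{equation}\label{eq:net}
y_i=H_iu_i,\qquad u_i=w_i-\sum_{j\in\mathcal{N}_i}\alpha_{ij}(y_i-y_j),
\end{equation}
where $w_i\in\Ltwoe$ collects references and disturbances. In stacked form, $U=W-LY$. As in \cite{su2024}, we seek constants $\rho>0$ and $\varepsilon\ge0$ such that
\begin{equation}\label{eq:aim}
\|D^TY\|_T\le\rho\|D^TW\|_T+\varepsilon
\end{equation}
for all $T\ge0$, all $W$, and all solutions of \eqref{eq:net} in $\Ltwoe$. Existence of solutions is not part of this property.

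\section{Main Result}
We weaken \eqref{eq:old} by attaching an angle to each edge.

\begin{assum}\label{ass}
For each $(i,j)\in\mathcal{E}$ there are $\gamma_{ij},\beta_{ij}\in\mathbb{R}$ and $\theta_{ij}\in[0,\pi/2)$ such that, for all $u,v\in\Ltwoe$ and $T\ge0$, the signals $e=H_iu-H_jv$ and $z=u-v-\gamma_{ij}e$ satisfy
\begin{equation}\label{eq:new}
\ip{e}{z}_T\ge-\sin\theta_{ij}\,\|e\|_T\|z\|_T+\beta_{ij}.
\end{equation}
\end{assum}

\begin{rem}
For $\theta_{ij}=0$, \eqref{eq:new} is \eqref{eq:old}. For $\beta_{ij}=0$, it bounds the angle between $e$ and $z$ by $\pi/2+\theta_{ij}$, a two-system version of the angle bounds in \cite{chen2021,chaffey2023}. Expanding the square shows that it is then equivalent to
\[
\|e\|_T\le\frac{\sec\theta_{ij}}{k+\gamma_{ij}}\|u-v+ke\|_T\quad\text{for all }k>-\gamma_{ij}.
\]
This is \eqref{eq:aim} for the two subsystems alone, joined by an edge of weight $k/2$. Thus \eqref{eq:old} demands the numerator $1$ in this two-node estimate, while \eqref{eq:new} allows any finite numerator.
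\end{rem}

\begin{rem}\label{rem:example}
Unlike \eqref{eq:old}, Assumption~\ref{ass} survives common perturbations of the actuators and sensors. Let $G_i,G_j$ satisfy \eqref{eq:old} with index $\gamma_0\le0$. Let $H_l=(I+\Delta_2)G_l(I+\Delta_1)$ for $l=i,j$, where $\Delta_1,\Delta_2$ have Lipschitz constant $\delta<1/3$ in every $\|\cdot\|_T$. If $\tilde e$ is the difference of the outputs of $G_i$ and $G_j$, then $\|\tilde e\|_T\le\|e\|_T/(1-\delta)$ and
\[
\ip{e}{u-v}_T\ge\gamma_0\|\tilde e\|_T^2-2\delta\|\tilde e\|_T\|u-v\|_T+\beta_{ij}.
\]
Since $\|u-v\|_T\le\|z\|_T+|\gamma_{ij}|\|e\|_T$, \eqref{eq:new} holds with
\[
\sin\theta_{ij}=\frac{2\delta}{1-\delta},\qquad
\gamma_{ij}=\frac{\gamma_0}{(1-\delta)(1-3\delta)}.
\]
As an example, take two copies of $\dot y=f(y)+u(t)+\delta u(t-1)$ with $f$ globally Lipschitz, equal initial states, and $u=0$ for $t<0$. Their inputs can be chosen so that $e=\sin\omega t$. For $\omega\in\frac\pi2+2\pi\mathbb{N}$, the real part of ${\rm j}\omega/(1+\delta{\rm e}^{-{\rm j}\omega})$ is $-\delta\omega/(1+\delta^2)$, so
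\[
\limsup_{T\to\infty}\frac{\ip{e}{u-v}_T}{\|e\|_T^2}\le-\frac{\delta\omega}{1+\delta^2}+\frac{{\rm Lip}(f)}{1-\delta}.
\]
Hence no finite index satisfies \eqref{eq:old}, however small $\delta>0$ is.
\end{rem}

Under Assumption~\ref{ass} we put
\[
\gamma=\min\Big\{0,\min_{\mathcal{E}}\gamma_{ij}\Big\},\quad
\theta=\max_{\mathcal{E}}\theta_{ij},\quad \sigma=\sin\theta,
\]
and $\Phi(e,z)=\ip{e}{z}+\sigma\|e\|\|z\|$. We write $\Phi_T$ when the inner product is $\ip{\cdot}{\cdot}_T$. Because $\Phi(e,z+se)\ge\Phi(e,z)$ for $s\ge0$, every edge satisfies
\begin{equation}\label{eq:uniform}
\Phi_T(e,u-v-\gamma e)\ge\beta_{ij},\qquad e=H_iu-H_jv.
\end{equation}

\subsection{A margin for arbitrary weights}
Three lemmas prepare the theorem. The first is a local inequality for one node of a tree. On a path, it sums to the discrete Wirtinger inequality of \cite{fan1955}.

\begin{lem}\label{lem:local}
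Let $\phi,\phi_1,\dots,\phi_d$ be positive numbers with sum $\pi$, where $d\ge1$, and let $h=\tan(\phi/2)$. There exist $r_1,\dots,r_d>0$ such that, for all $f\in\mathbb{R}^d$,
\begin{equation}\label{eq:local}
\sum_k(h^2r_k-2h\cot\phi_k)f_k^2\le\Big(\sum_kf_k\Big)^2\le\sum_kr_kf_k^2.
\end{equation}
\end{lem}
\begin{pf}
Let $\psi_0=(\pi-\phi)/2$, so that $\sum_k\phi_k=2\psi_0$ and $\tan\psi_0=1/h$.

Suppose first that $\phi_k\le\psi_0$ for all $k$. Take $r_k=(2/h)\cot\phi_k$, which makes the left side of \eqref{eq:local} zero. Convexity gives $\tan\phi_k\le(\phi_k/\psi_0)\tan\psi_0$. Hence $\sum_k1/r_k\le1$, and the right inequality follows from Cauchy--Schwarz.

Otherwise, we may assume $\phi_1>\psi_0$. For $\chi\in(0,\pi)$ let $q(\chi)=\sin(\chi+\phi)/\sin\chi=\cos\phi+\sin\phi\cot\chi$. The half-angle formulas give
\begin{equation}\label{eq:half}
h^2\big(1+q(\chi)\big)-2h\cot\chi=1-q(\chi).
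\end{equation}
If $d=1$, then $q(\phi_1)=0$ and $r_1=1$ works. If $d\ge2$, let $\psi=\sum_{k\ge2}\phi_k<\psi_0$. Since $\psi<\phi_1<\pi-\psi$, the number $q:=q(\psi)=\sin\phi_1/\sin\psi$ exceeds $1$, and $q(\phi_1)=1/q$. Take
\[
r_1=1+1/q,\qquad r_k=(1+q)\tan\psi\cot\phi_k\quad(k\ge2).
\]
Put $g=\sum_{k\ge2}f_k$ and $Q=\tan\psi\sum_{k\ge2}f_k^2\cot\phi_k$. Convexity gives $\sum_{k\ge2}\tan\phi_k\le\tan\psi$, so $Q\ge g^2$ by Cauchy--Schwarz. The right side of \eqref{eq:local} equals
\[
(1+1/q)f_1^2+(1+q)Q\ge(f_1+g)^2.
\]
By \eqref{eq:half} with $\chi=\phi_1$ and $\chi=\psi$, the left side equals $(1-1/q)f_1^2+(1-q)Q$. As $q>1$, this is at most
\[
f_1^2+g^2-(f_1^2/q+qg^2)\le(f_1+g)^2.
\]
This proves \eqref{eq:local}.\hfill$\qed$
\end{pf}

\begin{lem}\label{lem:tree}
Let $D_{\mathcal{T}}$ be an incidence matrix of a tree with $n$ nodes, and let $h=\tan\frac{\pi}{2n}$. There is a diagonal matrix $R\succ0$ such that
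\[
h^2R\preccurlyeq D_{\mathcal{T}}^TD_{\mathcal{T}}\preccurlyeq R.
\]
\end{lem}
\begin{pf}
Write $D_{\mathcal{T}}=[d_{ik}]$. For an edge $k$ at a node $i$, let $n_{ik}$ be the number of nodes cut off from $i$ when $k$ is deleted, and let $\phi_{ik}=\pi n_{ik}/n$. At each node these angles sum to $\pi-\pi/n$. Lemma~\ref{lem:local} with $\phi=\pi/n$ provides coefficients $r_{ik}>0$.

Given an edge vector $f$, apply \eqref{eq:local} to the numbers $d_{ik}f_k$ and sum over $i$. The middle terms add up to $\|D_{\mathcal{T}}f\|^2$. If $k$ joins $i$ and $j$, then $\phi_{ik}+\phi_{jk}=\pi$, so the two cotangents cancel. The claim follows with $R_{kk}=r_{ik}+r_{jk}$.\hfill$\qed$
\end{pf}

In other words, every tree can be weighted so that its eigenratio is at most $\cot^2\frac{\pi}{2n}$, the eigenratio of the uniform path. The next lemma passes from trees to arbitrary weighted graphs. Its last step is the usual proof of the Kantorovich inequality.

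\begin{lem}\label{lem:angle}
Let $-\lambda_2<\gamma\le0$, and define $\theta_*\in(0,\pi/n]$ by
\begin{equation}\label{eq:thetastar}
\tan\frac{\theta_*}{2}=\sqrt{1+\frac{\gamma}{\lambda_2}}\,\tan\frac{\pi}{2n}.
\end{equation}
For every $\xi$ with entries in a real inner product space, $x=(L+\gamma I)\xi$ satisfies
\begin{equation}\label{eq:angle}
\sin\theta_*\sum_{\mathcal{E}}\alpha_{ij}\|\xi_{ij}\|\|x_{ij}\|\le\ip{L\xi}{x}.
\end{equation}
\end{lem}
\begin{pf}
Adding a common vector to all $\xi_i$ changes neither side, so let $\xi$ be centred. In this proof, all $n\times n$ matrices are restricted to $\mathbf{1}^\perp$. Put $v=L\xi$ and $N=I+\gamma L^{-1}$. Then $x=Nv$, and the spectrum of $N$ lies in $[1+\gamma/\lambda_2,1]$. By \eqref{eq:kirchhoff} and the triangle inequality, the sum in \eqref{eq:angle} is at most $\max_{\mathcal{T}}S_{\mathcal{T}}$, where
\[
S_{\mathcal{T}}=\sum_{k\in\mathcal{T}}\|F_k^{\mathcal{T}}\|\,\|(D^Tx)_k\|.
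\]

Fix $\mathcal{T}$, take $R$ from Lemma~\ref{lem:tree}, and let $B=D_{\mathcal{T}}R^{-1}D_{\mathcal{T}}^T$. Its eigenvalues are those of $R^{-1/2}D_{\mathcal{T}}^TD_{\mathcal{T}}R^{-1/2}$, so they lie in $[h^2,1]$. By uniqueness of the tree flow, $F^{\mathcal{T}}=R^{-1}D_{\mathcal{T}}^TB^{-1}v$ on the edges of $\mathcal{T}$. Therefore
\begin{align*}
\sum_{k\in\mathcal{T}}R_{kk}\|F_k^{\mathcal{T}}\|^2&=\ip{v}{B^{-1}v},\\
\sum_{k\in\mathcal{T}}R_{kk}^{-1}\|(D^Tx)_k\|^2&=\ip{x}{Bx}.
\end{align*}
Let $t=\tan(\theta_*/2)$, $M=N^{1/2}BN^{1/2}$ and $\zeta=N^{1/2}v$. Since $h^2N\preccurlyeq M\preccurlyeq N$, the spectrum of $M$ lies in $[t^2,1]$. On this interval, $t/\lambda+\lambda/t\le t+1/t=2/\sin\theta_*$. Hence
\begin{align*}
2S_{\mathcal{T}}&\le t\ip{v}{B^{-1}v}+t^{-1}\ip{x}{Bx}\\
&=\ip{\zeta}{(tM^{-1}+t^{-1}M)\zeta}\le\frac{2\|\zeta\|^2}{\sin\theta_*}.
\end{align*}
Finally, $\|\zeta\|^2=\ip{v}{x}$.\hfill$\qed$
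\end{pf}

\cite{su2024} proved \eqref{eq:aim} under \eqref{eq:old} and the condition $\min_{\mathcal{E}}\gamma_{ij}+\underline\alpha\,\lambda_2(DD^T)>0$. Since $L\succcurlyeq\underline\alpha DD^T$, their condition implies $\gamma+\lambda_2>0$. Their result is thus contained in the case $\theta=0$ of the following theorem.

\begin{thm}\label{thm:main}
Let the network \eqref{eq:net} satisfy Assumption~\ref{ass}, and suppose that
\begin{equation}\label{eq:cond}
\gamma+c_n(\theta)\lambda_2>0,\qquad c_n(\theta):=1-\frac{\tan^2(\theta/2)}{\tan^2(\pi/2n)}.
\end{equation}
Then \eqref{eq:aim} holds with
\[
\rho=\frac{1+\sigma}{\mu}\sqrt{\frac{\bar\alpha}{\underline\alpha}},\qquad
\varepsilon=\sqrt{\frac{|\bar\beta|}{\underline\alpha\,\mu}},
\]
where $\mu=(1-\sigma/\sin\theta_*)(\gamma+\lambda_2)$, $\bar\beta=\sum_{\mathcal{E}}\alpha_{ij}\beta_{ij}$, and $\theta_*$ is given by \eqref{eq:thetastar}. In particular, if $\theta<\pi/n$, then \eqref{eq:aim} holds for all weights with $\lambda_2>|\gamma|/c_n(\theta)$.
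\end{thm}
\begin{pf}
Condition \eqref{eq:cond} says that $\gamma+\lambda_2>0$ and $\theta<\theta_*$, so $\mu>0$. Take a solution of \eqref{eq:net} and put $X=(L+\gamma I)Y$. Then $u_{ij}-\gamma y_{ij}=w_{ij}-x_{ij}$, and \eqref{eq:uniform} yields
\begin{align*}
\beta_{ij}\le{}&-\ip{y_{ij}}{x_{ij}}_T+\sigma\|y_{ij}\|_T\|x_{ij}\|_T\\
&+(1+\sigma)\|y_{ij}\|_T\|w_{ij}\|_T
\end{align*}
on every edge. Write $|Y|_L^2=\ip{LY}{Y}_T$. Multiply by $\alpha_{ij}$ and sum. By \eqref{eq:edges}, Lemma~\ref{lem:angle} and Cauchy--Schwarz,
\[
\Big(1-\frac{\sigma}{\sin\theta_*}\Big)\ip{LY}{X}_T\le(1+\sigma)|Y|_L|W|_L+|\bar\beta|.
\]
Since $L(L+\gamma I)\succcurlyeq(\gamma+\lambda_2)L$, the left side is at least $\mu|Y|_L^2$. Solving the quadratic inequality gives
\[
|Y|_L\le\frac{1+\sigma}{\mu}|W|_L+\sqrt{|\bar\beta|/\mu}.
\]
It remains to use $\underline\alpha DD^T\preccurlyeq L\preccurlyeq\bar\alpha DD^T$.\hfill$\qed$
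\end{pf}

\begin{rem}
The conic sector argument bounds the sum in \eqref{eq:angle} by applying the Cauchy--Schwarz and Kantorovich inequalities to $L+\gamma I$ itself. It gives \eqref{eq:aim} if $\gamma+\lambda_2>0$ and
\begin{equation}\label{eq:conic}
(\lambda_n-\lambda_2)\tan\theta<2\sqrt{(\gamma+\lambda_2)(\gamma+\lambda_n)}.
\end{equation}
This can be better than \eqref{eq:cond} when $\kappa$ is small. For $n\ge3$ and $\theta>0$, however, it fails when one weight grows without bound, because $\lambda_n\to\infty$ while $\lambda_2$ stays bounded by interlacing. Condition \eqref{eq:cond} is preserved under every increase of the weights.
\end{rem}

\subsection{Larger margins for solvable subsystems}
Call the subsystems \emph{solvable} if, for some $k>-\gamma$, every $I+kH_i$ maps $\Ltwoe$ onto $\Ltwoe$. This holds, for instance, for globally Lipschitz state-space models without feedthrough. The next lemma uses the parametrisation of \cite{minty1962} to compare subsystems that are not adjacent.

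\begin{lem}\label{lem:transfer}
If Assumption~\ref{ass} holds and the subsystems are solvable, there is $c\ge0$ such that
\begin{equation}\label{eq:coarse}
\Phi_T(e,z)\ge-c\,(1+\|e\|_T+\|z\|_T)
\end{equation}
for all $i\ne j$, $u,v\in\Ltwoe$ and $T\ge0$, where $e=H_iu-H_jv$ and $z=u-v-\gamma e$.
\end{lem}
\begin{pf}
Take a simple path $i=i_0,\dots,i_r=j$. Put $u^0=u$, and for $0<l<r$ choose $u^l$ with $u^l+kH_{i_l}u^l=u+kH_iu$. Then $e^l=H_{i_{l-1}}u^{l-1}-H_{i_l}u^l$ satisfies $u^{l-1}-u^l=-ke^l$. By \eqref{eq:uniform},
\[
(k+\gamma)(1-\sigma)\|e^l\|_T^2\le\max_{\mathcal{E}}|\beta_{ab}|.
\]
Hence $e'=H_{i_{r-1}}u^{r-1}-H_jv$ and $z'=u^{r-1}-v-\gamma e'$ differ from $e$ and $z$, in $\|\cdot\|_T$, by at most a constant independent of $u$, $v$ and $T$. Now apply \eqref{eq:uniform} to $(e',z')$ and use
\[
|\Phi(e,z)-\Phi(e',z')|\le2\|e-e'\|\|z\|+2\|e'\|\|z-z'\|.
\]
This gives \eqref{eq:coarse}.\hfill$\qed$
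\end{pf}

Let $\mathcal{P}$ be a nonempty set of pairs of nodes. An \emph{obstruction on $\mathcal{P}$} is a column $\xi$ of Euclidean vectors, not all equal, such that $x=(L+\gamma I)\xi$ satisfies
\begin{equation}\label{eq:obs}
\ip{\xi_{ij}}{x_{ij}}\le\sigma\|\xi_{ij}\|\|x_{ij}\|\quad\text{for all }(i,j)\in\mathcal{P}.
\end{equation}

\begin{lem}\label{lem:obs}
Let $\gamma\le0$ and $\theta\in[0,\pi/2)$.

(a) If there is no obstruction on $\mathcal{P}$ and \eqref{eq:coarse} holds on $\mathcal{P}$, then \eqref{eq:aim} holds.

(b) If $\gamma<0$ and there is an obstruction on $\mathcal{P}$, then \eqref{eq:aim} fails for some scalar causal operators that satisfy \eqref{eq:new} on $\mathcal{P}$ with $\gamma_{ij}=\gamma$ and $\theta_{ij}=\theta$.
\end{lem}
\begin{pf}
(a) The function $\min_{\mathcal{P}}\Phi(\xi_{ij},-x_{ij})$ is continuous in $\xi$, homogeneous of degree two and invariant under common translations. It is negative on the compact set of centred $\xi\in(\mathbb{R}^n)^n$ with $\|D^T\xi\|=1$. Hence it is at most $-\mu_0\|D^T\xi\|^2$ for some $\mu_0>0$. The same bound holds in every real inner product space, since $n$ vectors span at most $n$ dimensions.

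Apply this to the outputs on $[0,T]$. By \eqref{eq:coarse}, some pair satisfies
\begin{align*}
\mu_0\|D^TY\|_T^2\le{}&2\|y_{ij}\|_T\|w_{ij}\|_T\\
&+c\,(1+\|y_{ij}\|_T+\|x_{ij}\|_T+\|w_{ij}\|_T).
\end{align*}
As $\mathcal{G}$ is connected, the right side is at most $c'(1+\|D^TY\|_T)(1+\|D^TW\|_T)$ for a constant $c'$. Thus either $\|D^TY\|_T\le1$ or $\|D^TY\|_T\le(2c'/\mu_0)(1+\|D^TW\|_T)$.

(b) Let $\xi_i\in\mathbb{R}^r$. Let $y_i^*$ be the scalar $r$-periodic signal that equals the $l$th entry of $\xi_i$ on $[l-1,l)$. Put $U^*=-LY^*$ and $z_i^*=u_i^*-\gamma y_i^*$, so that $z_i^*$ encodes $-x_i$ in the same way. Choose $K$ with $|y_i^*(t)|\le K$ and $|z_i^*(t)|\le|\gamma|K$ for all $i,t$. Let $t_i(u)\in[0,\infty]$ be the supremum of the times $t$ such that $u=u_i^*$ almost everywhere on $[0,t]$. With ${\rm sgn}\,0=1$, define the causal operator
\[
(H_iu)(t)=\begin{cases}y_i^*(t),&t<t_i(u),\\ K\,{\rm sgn}\,u(t),&t\ge t_i(u).\end{cases}
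\]

Fix $(i,j)\in\mathcal{P}$, $u$, $v$ and $T$, and let $T'=\min\{t_i(u),t_j(v),T\}$. We claim that $e(t)z(t)\ge0$ almost everywhere on $(T',T)$. If both operators have switched, this follows from the monotonicity of ${\rm sgn}$ and $\gamma<0$. If only $H_i$ has switched and $u(t)\ge0$, then $e=K-y_j^*\ge0$ and $z=u+|\gamma|K-z_j^*\ge0$ at time $t$. If $u(t)<0$, both are nonpositive. The remaining case is symmetric.

It follows that $\Phi_T(e,z)\ge\Phi_{T'}(e,z)$. The interval $[0,T']$ consists of $\nu$ full periods and part of another. By \eqref{eq:obs},
\[
\Phi_{T'}(e,z)\ge\nu\,\Phi(\xi_{ij},-x_{ij})-\|\xi_{ij}\|\|x_{ij}\|\ge-\|\xi_{ij}\|\|x_{ij}\|.
\]
So \eqref{eq:new} holds. Yet $(U^*,Y^*)$ solves \eqref{eq:net} with $W=0$, and $\|D^TY^*\|_T\to\infty$.\hfill$\qed$
\end{pf}

Combining the inequalities for adjacent and for distant pairs improves the constant $2$ in \eqref{eq:conic} whenever $\kappa>1$.

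\begin{thm}\label{thm:solvable}
Let the network \eqref{eq:net} satisfy Assumption~\ref{ass}. Suppose that the subsystems are solvable, or that \eqref{eq:uniform} holds for all pairs $i\ne j$. Then each of the following conditions implies \eqref{eq:aim}:

(i) $\gamma+\lambda_2>0$ and
\begin{equation}\label{eq:quarter}
(\lambda_n-\lambda_2)\tan\theta<\big(\kappa^{\frac14}+\kappa^{-\frac14}\big)\sqrt{(\gamma+\lambda_2)(\gamma+\lambda_n)};
\end{equation}

(ii) $n\sigma\sqrt{\sigma+\eta}<1-\eta$, where $\eta=2|\gamma|/\lambda_2$.

In particular, for fixed $n$ and $\kappa$, \eqref{eq:aim} holds if $\sigma<\max\{\kappa^{-1/4},n^{-2/3}\}$ and $\lambda_2$ is large enough.
\end{thm}
\begin{pf}
By Lemmas~\ref{lem:transfer} and \ref{lem:obs}(a), it suffices to exclude an obstruction on the set of all pairs. Suppose that $\xi$ is one. We may take it centred, and then $\xi\ne0$.

(i) For $t>0$ put
\[
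q_t(\lambda)=2(\lambda+\gamma)-\sigma\big(t+(\lambda+\gamma)^2/t\big).
\]
By \eqref{eq:obs}, $2\ip{\xi_{ij}}{x_{ij}}\le\sigma(t\|\xi_{ij}\|^2+\|x_{ij}\|^2/t)$. Summing as in \eqref{eq:pairs} and \eqref{eq:edges} gives $\ip{\xi}{q_t(L)\xi}\le0$ and $\ip{\xi}{Lq_t(L)\xi}\le0$ for every $t>0$. Let $a=\gamma+\lambda_2$, $b=\gamma+\lambda_n$, $s=\sqrt\kappa$, and
\[
P(\lambda)=s\lambda_2\,q_t(\lambda)+\lambda\,q_{ab/t}(\lambda).
\]
Then $\ip{\xi}{P(L)\xi}\le0$. We reach a contradiction by choosing $t$ so that $P>0$ on $[\lambda_2,\lambda_n]$. This is immediate for $\sigma=0$, so let $\sigma>0$.

Substitution gives $P(\lambda_2)=a\lambda_2E$ and $P(\lambda_n)=bs\lambda_2E$, where
\[
E=2(1+s)-\sigma\Big[t\Big(\frac sa+\frac1b\Big)+\frac{sa+b}{t}\Big].
\]
For the $t$ that minimises the bracket,
\[
E=2(1+s)-2\sigma\sqrt{(1+s)^2+s(b-a)^2/(ab)}.
\]
This is positive exactly when $s(b-a)^2\tan^2\theta<(1+s)^2ab$, which is \eqref{eq:quarter}. Now $P$ is a cubic with negative leading coefficient, and $P(0)<0$ because $\gamma\le0$. It therefore has a root in each of $(-\infty,0)$, $(0,\lambda_2)$ and $(\lambda_n,\infty)$. It has no other root, so it is positive on $[\lambda_2,\lambda_n]$.

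(ii) Put $v=L\xi\ne0$ and $\tau_i=\sum_{j\in\mathcal{N}_i}\alpha_{ij}\|\xi_{ij}\|$. Note that $\|\xi\|\le\|v\|/\lambda_2$. By \eqref{eq:obs},
\begin{equation}\label{eq:obs2}
\ip{\xi_{ij}}{v_{ij}}\le\|\xi_{ij}\|\big(\sigma\|v_{ij}\|+2|\gamma|\|\xi_{ij}\|\big).
\end{equation}
Summing as in \eqref{eq:edges} gives $\|v\|^2\le\sigma\sum_i\tau_i\|v_i\|+\eta\|v\|^2$, and hence
\begin{equation}\label{eq:tau}
(1-\eta)\|v\|\le\sigma\|\tau\|.
\end{equation}

We bound $\tau$ in two ways. In a spanning tree, the flow on an edge at $i$ is, up to sign, the sum of the $v_l$ over the branch beyond that edge. These branches are disjoint, so \eqref{eq:kirchhoff} gives $\tau_i\le\sum_l\|v_l\|\le\sqrt n\|v\|$.

Next, let $J(\zeta)=\zeta/\|\zeta\|$ and $J(0)=0$. This map is monotone, being a subgradient of the norm. For fixed $i$, \eqref{eq:edges} gives
\[
\sum_j\ip{J(\xi_{ji})}{v_j}=\sum_{(j,l)\in\mathcal{E}}\alpha_{jl}\ip{J(\xi_{ji})-J(\xi_{li})}{\xi_{jl}}.
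\]
All terms on the right are nonnegative, and the edges at $i$ contribute $\tau_i$. Sum over $i$, and then use \eqref{eq:obs2}, Cauchy--Schwarz and \eqref{eq:pairs}:
\[
\sum_i\tau_i\le\sum_{i<j}\ip{J(\xi_{ij})}{v_{ij}}\le(\sigma+\eta)\,n^{3/2}\|v\|.
\]
The two bounds give $\|\tau\|^2\le(\sigma+\eta)n^2\|v\|^2$. Together with \eqref{eq:tau}, this contradicts (ii).

Finally, as $\gamma/\lambda_2\to0$, condition (ii) becomes $\sigma<n^{-2/3}$ and \eqref{eq:quarter} becomes $\sigma^2<s/(s^2-s+1)$. The last bound is at least $1/s=\kappa^{-1/2}$.\hfill$\qed$
\end{pf}

\subsection{Sharpness}
\begin{thm}\label{thm:sharp}
(a) Let $\mathcal{G}$ be the path on $n$ nodes with equal weights. Let $\gamma<0$ and $\theta\in[0,\pi/2)$ satisfy
\begin{equation}\label{eq:fail}
\gamma+\tfrac12(1+\sec\theta)\,c_n(\theta)\lambda_2\le0.
\end{equation}
Then \eqref{eq:aim} fails for some scalar causal operators that satisfy Assumption~\ref{ass} with these $\gamma$ and $\theta$. If $\theta\ge\pi/n$, this applies to every value of the weight.

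(b) Let the numbers $\lambda_2>0$, $\lambda_n=d\lambda_2$, $\gamma\in(-\lambda_2,0)$ and $\theta\in(0,\pi/2)$ satisfy the strict reverse of \eqref{eq:quarter}, where $d\ge2$ is an integer. Then \eqref{eq:aim} fails on some graph with these eigenvalues, for some scalar causal operators that satisfy \eqref{eq:uniform} on all pairs.

(c) Let $\mathcal{G}$ be the cycle on $n\ge26$ nodes with any equal weights. Then \eqref{eq:aim} fails for some solvable multivariable subsystems that satisfy \eqref{eq:uniform} on all pairs with $\gamma=0$ and $\sigma=\sqrt{8\sin(\pi/n)}$. They are copies of one globally Lipschitz state-space model with different initial states. For even $n$, $\sigma=\sqrt8\,\kappa^{-1/4}$.
\end{thm}
\begin{pf}
In (a) and (b) it suffices, by Lemma~\ref{lem:obs}(b), to find an obstruction. Put $a=\gamma+\lambda_2$ and $b=\gamma+\lambda_n$.

(a) Let $\alpha$ be the weight and $C=\cos(\pi/n)$. Orient all edges in the same direction. Then $\alpha D^TD$ has the eigenvectors $(\sin\frac{k\pi}{n})_k$ and $((-1)^k\sin\frac{k\pi}{n})_k$, with eigenvalues $\lambda_2=2\alpha(1-C)$ and $\lambda_n=2\alpha(1+C)$. If $a\le0$, an eigenvector of $L$ for $\lambda_2$ is an obstruction. If $a>0$, choose $\xi_i\in\mathbb{R}^2$ with
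\[
(D^T\xi)_k=\sin\tfrac{k\pi}{n}\,\big(\sqrt b,\,(-1)^k\sqrt a\big).
\]
Then $(D^Tx)_k=\sin\frac{k\pi}{n}\,(a\sqrt b,(-1)^kb\sqrt a)$. On every edge, the cosine of the angle between these vectors is $2\sqrt{ab}/(a+b)$. It is at most $\sigma$ exactly when $(a+b)\cos\theta\le b-a$, that is, when $\gamma+2\alpha(1-C\sec\theta)\le0$. This is \eqref{eq:fail}, since the half-angle formulas give
\[
\tfrac12(1+\sec\theta)\,c_n(\theta)=\frac{1-C\sec\theta}{1-C}.
\]

(b) Take the node set $\{1,\dots,q\}^d$, and join two nodes with weight $\lambda_2/q$ if they differ in exactly one coordinate. This Cartesian product of complete graphs has the Laplacian eigenvalues $0,\lambda_2,\dots,d\lambda_2$. Let $o_i\in\mathbb{R}^{dq}$ be the concatenation of the indicator vectors of the coordinates of $i$. Then $(Lo)_{ij}=\lambda_2o_{ij}$ and $\|o_{ij}\|^2=2\ell$, where $\ell$ is the number of coordinates in which $i$ and $j$ differ.

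Put $s=\sqrt d$, $c=\sqrt{sa/b}$ and $\xi_i=(o_i,c\,\mathbf{e}_i)$. Since $\|L\mathbf{e}_i-\lambda_n\mathbf{e}_i\|=O(q^{-1/2})$, we have
\[
x_{ij}=\big(a\,o_{ij},\,bc(\mathbf{e}_i-\mathbf{e}_j)\big)+O(q^{-1/2})
\]
uniformly over the pairs. As $q\to\infty$, the angle between $\xi_{ij}$ and $x_{ij}$ thus tends uniformly to an acute angle whose squared tangent is
\[
\frac{(b-a)^2}{ab}\,\frac{\ell s}{(\ell+s)^2}\ge\frac{(b-a)^2}{ab}\,\frac{s}{(1+s)^2}>\cot^2\theta.
\]
The first inequality uses $1\le\ell\le s^2$, and the second is the hypothesis. For large $q$, all these angles exceed $\pi/2-\theta$, which gives \eqref{eq:obs}.

(c) Let $\alpha$ be the weight, $S=\sin(\pi/n)$, $\delta=\sqrt{2S}$ and $c=2S^{3/2}$. The points $p_i=(\cos\frac{2\pi i}{n},\sin\frac{2\pi i}{n})$ satisfy $Lp=\lambda_2p$ with $\lambda_2=4\alpha S^2$. For $i\ne j$ we have $2S\le\|p_{ij}\|\le2$ and
\[
\|L(\mathbf{e}_i-\mathbf{e}_j)\|\ge\tfrac1{\sqrt2}(\mathbf{e}_i-\mathbf{e}_j)^TL(\mathbf{e}_i-\mathbf{e}_j)\ge2\sqrt2\,\alpha.
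\]
Hence the assignments $g(p_i)=c\,\mathbf{e}_i$ and $f(-cL\mathbf{e}_i)=-\lambda_2p_i$ are both $\delta$-Lipschitz. By the theorem of \cite{kirszbraun1934}, a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend $f$ and $g$ in this way. For $u=(u',u'')\in\mathbb{R}^2\times\mathbb{R}^n$, define $H_i$ by
\[
\dot\chi=u'-f(u''),\qquad\chi(0)=p_i,\qquad y=(\chi,g(\chi)).
\]
These subsystems are solvable.

Let $\Delta$ denote the difference between a trajectory of $H_i$ and one of $H_j$. Substituting $\Delta u'=\Delta\dot\chi+\Delta f$ gives
\begin{align*}
\ip{\Delta y}{\Delta u}_T&=\ip{\Delta\chi}{\Delta\dot\chi+\Delta f}_T+\ip{\Delta g}{\Delta u''}_T\\
&\ge-\tfrac12\|p_{ij}\|^2-2\delta\|\Delta y\|_T\|\Delta u\|_T.
\end{align*}
This is \eqref{eq:uniform} with $\gamma=0$ and $\sigma=2\delta$, and $2\delta<1$ for $n\ge26$. For $W=0$, the states $\chi_i\equiv p_i$ produce the inputs $u_i=(-\lambda_2p_i,-cL\mathbf{e}_i)$ and so form an equilibrium. Its outputs are distinct, so \eqref{eq:aim} fails. For even $n$, $\lambda_n=4\alpha$ and $\kappa=S^{-2}$.\hfill$\qed$
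\end{pf}

\begin{rem}
By part (a), the angle $\pi/n$ in Theorem~\ref{thm:main} cannot be increased. For $\theta<\pi/n$, the coefficient $c_n(\theta)$ cannot be increased by more than the factor $\frac12(1+\sec\theta)=1+O(n^{-2})$. The operators in parts (a) and (b) are causal, as in the model of \cite{su2024}, but they are discontinuous, and their networks need not have a solution for every $W$. For solvable subsystems, part (c) shows only that the order $\kappa^{-1/4}$ is optimal.
\end{rem}

\section{Conclusion}
The relative passivity required by \cite{su2024} can be relaxed by any angle below $\pi/n$ on every connected undirected graph, provided that the weighted algebraic connectivity meets the explicit bound \eqref{eq:cond}. For arbitrary causal subsystems with a negative gap index, no larger angle works on all graphs. For solvable multivariable subsystems under strong coupling, the worst-case margin in terms of the eigenratio has order $\kappa^{-1/4}$. In terms of $n$ alone, its sine lies between $n^{-2/3}$ and $\sqrt{8\pi/n}$, and its exact order remains open.

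\end{document}
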